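\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{teo}{Theorem}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{oss}[teo]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}

\title{Deterministic polar codes and convergence rates for empirical coordination over noisy channels with strictly causal encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the empirical coordination of a source, the input and output of a noisy channel, and a reconstruction, when the encoder is strictly causal. For arbitrary finite alphabets, we give an explicit polar coding scheme that achieves the whole coordination region with neither common nor local randomness. It uses $O(N\log N)$ real arithmetic operations at length $N$. When the information constraint is strict, its expected variational distance to the target is $O(N^{-1/2})$, which is the optimal order for a non-constant source. When the constraint is tight, the distance is $O(N^{-1/3+\eta})$ for every $\eta>0$, and $O(N^{-2/5+\eta})$ under a regularity condition. We also consider codes of unrestricted complexity. For a non-constant source, the least length that gives accuracy $\varepsilon\le1/4$ with a small failure probability $\beta$ is of order $\varepsilon^{-2}\log(1/\beta)$ at every point of the region, boundary included.
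\end{abstract}

\section{Introduction}

Autonomous devices often have to act together on the basis of what one of them has observed, and the signals they exchange may themselves be part of the joint behavior to be controlled. Such devices have limited time and computing power, and they may share no secret. It is therefore useful to know how quickly they can coordinate, and with what resources.

Cuff, Permuter and Cover \cite{CPC} distinguish two requirements. In \emph{strong coordination} the law of the entire sequence of actions must be nearly i.i.d. In \emph{empirical coordination}, which is our subject, only the frequencies of the joint actions must be near a target.

We study two nodes connected by a noisy channel, where the first node sees the source strictly causally. Cuff and Schieler \cite{CS} determined the coordination region by block Markov coding, a technique used for related problems in \cite{GHN,CKM}. Cervia, Luzzi, Le Treust and Bloch \cite{CLLB} gave an explicit polar scheme for the part of the region with a binary auxiliary variable, and noted that it extends to alphabets of prime size. Their scheme uses local randomness and a vanishing rate of common randomness. So do the polar schemes for empirical coordination with a non-causal encoder \cite{CLBL} and over a noiseless link \cite{CBK}; see \cite{CLLB2} for strong coordination. Randomness can be removed by averaging \cite{CPC}, but that argument does not identify the resulting code. Massicot, Cervia and Le Treust \cite{MCL1,MCL2} recently obtained second-order rates for a noiseless link with a non-causal encoder. To our knowledge, no convergence rate was known for the model of \cite{CS,CLLB}.

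We give an explicit and deterministic polar scheme for the whole region, with a convergence rate whose order is optimal when the information constraint is strict and the source is not constant. For such sources we also find the optimal order of the length at every point of the region, by means of codes that are not efficient. Two ideas are used. First, each quantized block returns more nearly uniform bits than it consumes, so a short key extracted from the source can grow along with the blocks. Second, the block lengths rise and then fall. Early blocks are described more finely than the target requires, late blocks more coarsely, and the two errors cancel to first order.

The other ingredients are adapted from earlier work. The component codes follow \cite{Ari,KU,HY}, with deterministic decisions as in \cite{CB}. Keys are reused across blocks in \cite{CBK,CLLB}. The large kernels and their analysis follow \cite{GRY,WD}, and the quantization used to construct them follows \cite{TV,GRY}. We include a proof because we need a version that is uniform over sources and valid at every length. Section~\ref{sec:opt} combines tree codes, as used for streaming in \cite{LTK}, with a weighted decoding rule of the kind used in joint source-channel coding \cite{KV}.

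Section~\ref{sec:problem} presents the model and the results, and Section~\ref{sec:polar} describes the polar scheme. The two theorems are proved in Sections~\ref{sec:proof} and~\ref{sec:opt}.

\section{Problem statement}\label{sec:problem}

\subsection{Notation}
All alphabets are finite and $\log$ is in base $2$. We write $[a,b]=\{a,\dots,b\}$, $X^{1:n}=(X^1,\dots,X^n)$ and $X[A]=(X^i)_{i\in A}$. The $\ell_1$ norm of an array is $\|\cdot\|$, the variational distance is $\mathbb V(P,Q)=\frac12\|P-Q\|$, and $\mathbb D$ is the Kullback--Leibler divergence. Two laws are \emph{$\epsilon$-close} if their variational distance is at most $\epsilon$. Implied constants, and the meaning of ``$N$ large'', depend only on the target distribution, its auxiliary variable and the parameter $\eta$ below. Operations on real numbers have unit cost.

We use the following consequence of Taylor's formula. For each $\kappa$ there is a constant $c_\kappa$ such that
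\begin{equation}\label{eq:mgf}
\E\,2^{|\xi|}\le\kappa\quad\Longrightarrow\quad \E\,2^{t(\xi-\E\xi)}\le 2^{c_\kappa t^2}\ \text{ for }|t|\le 1/2.
\end{equation}

\subsection{System model and main results}
The source $S^{1:N}$ is i.i.d.\ with law $P_S$. At time $i$, Node~1 sends $X^i=f_i(S^{1:i-1})$ over a memoryless channel $P_{Y|X}$. Node~2 outputs $\widehat S^{1:N}=g(Y^{1:N})$. We call such a code \emph{deterministic}; in a \emph{randomized} code, $f_i$ and $g$ may also depend on common or local randomness. Let $T$ be the joint type of $(S^{1:N},X^{1:N},Y^{1:N},\widehat S^{1:N})$, and for a target $P_{SXY\widehat S}$ put
\[
\Delta_N:=\mathbb V(T,P_{SXY\widehat S}).
\]

\begin{defi}
A target is \emph{achievable} if $\Delta_N\to0$ in probability for some sequence of possibly randomized codes. The achievable targets form the \emph{coordination region} $\mathcal C$.
\end{defi}

\begin{teo}[Cuff and Schieler \cite{CS}]
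A target belongs to $\mathcal C$ if and only if there is a finite auxiliary variable $U$ with
\begin{equation}\label{eq:region}
P_{SXUY\widehat S}=P_SP_XP_{U|SX}P_{Y|X}P_{\widehat S|UY},\qquad R:=I(U;S|X)\le R_c:=I(X;Y).
\end{equation}
\end{teo}

We discard the letters of $\mathcal S$ and $\mathcal X$ that have probability zero. We call $U$ \emph{regular} if, for some $(s,x)$, the ratio $P_{U|SX}(u|s,x)/P_{U|X}(u|x)$ takes two distinct positive values as $u$ varies. For example, $U$ is regular if $R>0$ and $P_{U|SX}$ has no zero entry.

\begin{teo}\label{th:polar}
Let $P_{SXY\widehat S}\in\mathcal C$, let $U$ be as in \eqref{eq:region}, and let $\eta>0$. For every large $N$ there is a deterministic polar coding scheme of length $N$ such that
\[
\E\,\Delta_N=
\begin{cases}
O(N^{-1/2})&\text{if }R<R_c\text{ or }R=0,\\
O(N^{-2/5+\eta})&\text{if $U$ is regular},\\
O(N^{-1/3+\eta})&\text{in all cases}.
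\end{cases}
\]
It is constructed deterministically in $N^{O(1)}$ operations. Encoding and decoding take $O(N\log N)$ operations.
\end{teo}

\begin{teo}\label{th:opt}
Let $P_{SXY\widehat S}\in\mathcal C$. There are $c,c'>0$ such that the following hold for all $N\ge1$ and $0<\varepsilon\le1/4$.
\begin{enumerate}
\item[(i)] Some deterministic code, depending on $N$ and $\varepsilon$, satisfies $\PP\{\Delta_N>\varepsilon\}\le c'e^{-cN\varepsilon^2}$.
\item[(ii)] If $H(S)>0$, every code, even randomized and non-causal, satisfies $\PP\{\Delta_N>\varepsilon\}\ge e^{-c'(N\varepsilon^2+1)}$.
\end{enumerate}
\end{teo}

\begin{oss}
Let $H(S)>0$. By Theorem~\ref{th:opt}, the least length with $\PP\{\Delta_N>\varepsilon\}\le\beta$ is $\Theta(\varepsilon^{-2}\log(1/\beta))$ for all sufficiently small $\beta$. Taking $\varepsilon=N^{-1/2}/4$ in (ii) shows that the first bound of Theorem~\ref{th:polar} has the optimal order. The targets to which that bound applies are dense in $\mathcal C$, since replacing $P_{U|SX}$ by $(1-\theta)P_{U|SX}+\theta P_{U|X}$ lowers $R$ to at most $(1-\theta)R$.

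We do not claim that the exponents $2/5$ and $1/3$ are the best possible for efficient codes. The kernels, and hence the implied constants, grow quickly as $\eta$ decreases.
\end{oss}

\begin{oss}\label{rem:red}
We make two reductions.
\begin{itemize}
\item We may assume that $\widehat S=\varphi(U,Y)$ for a function $\varphi$. Given $U$, draw a vector $\Phi=(\Phi_y)_{y\in\mathcal Y}$ with $\Phi_y\sim P_{\widehat S|UY}(\cdot|U,y)$, independently of $(S,X,Y)$. Replace $U$ by $(U,\Phi)$ and put $\widehat S=\Phi_Y$. This changes neither the target, nor $R$, nor regularity.
\item We may assume that $R>0$, and hence that $H(S)>0$ and $R_c>0$. Indeed, if $R=0$ then $(X,U)$ is independent of $S$. Fix a sequence $(x^i,u^i)_{i\le N}$ whose type is $O(1/N)$-close to $P_{XU}$, send $x^i$, and output $\varphi(u^i,Y^i)$. Hoeffding's inequality gives Theorem~\ref{th:opt}(i), and integrating this tail bound gives $\E\Delta_N=O(N^{-1/2})$.
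\end{itemize}
\end{oss}

\section{Polar coding scheme}\label{sec:polar}

We may take $\eta<1/10$. Fix $b$ such that $\mathcal X$ and $\mathcal U$ can be identified with subsets of $\{0,1\}^b$, and put
\[
\delta:=N^{-8},\qquad q:=\lceil4\log N\rceil,\qquad \gamma:=R/(18b)<1 .
\]
The proposition and the two lemmas of this section are proved in Section~\ref{sec:proof}.

\begin{prop}\label{prop:pol}
Let $(A^{1:n},W^{1:n})$ be i.i.d., with $A\in\{0,1\}^b$, $W$ in a fixed alphabet, and $n\le N$. For $N$ large, uniformly in $P_{AW}$, one can construct in $N^{O(1)}$ operations a bijection $A^{1:n}\mapsto V^{1:bn}\in\{0,1\}^{bn}$ and a partition $(\cF,\cJ,\cL,\cE)$ of $[1,bn]$ with the following properties. The entropies $h_i:=H(V^i|V^{1:i-1})$ and $h_i':=H(V^i|V^{1:i-1}W^{1:n})$ satisfy
\[
h_i'\ge1-\delta\ \text{ on }\cF,\qquad h_i\ge1-\delta\text{ and }h_i'\le\delta\ \text{ on }\cJ,\qquad h_i\le\delta\ \text{ on }\cL,
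\]
and $|\cE|\le\sqrt n\,N^{\eta/2}$. The inverse map, and a successive pass through the probabilities $P_{V^i|V^{1:i-1}}$ or $P_{V^i|V^{1:i-1}W^{1:n}}$, take $O(n\log N)$ operations.
\end{prop}

Since $h_i\ge h'_i$ and $\sum_i(h_i-h_i')=nI(A;W)$, we have
\begin{equation}\label{eq:J}
\big||\cJ|-nI(A;W)\big|\le|\cE|+1 .
\end{equation}

Both component codes below read a bit string called the \emph{key}, and use each of its bits once. To \emph{sample} a bit with parameter $p$ is to read $q$ key bits as an integer $z\in[0,2^q-1]$ and to output $1$ if and only if $z<2^qp$. Ties are broken by a fixed rule, and an output letter outside the relevant alphabet is replaced by a fixed letter.

\paragraph{Polarize $X$}
Apply Proposition~\ref{prop:pol} with $(A,W)=(X,Y)$. The \emph{channel code} takes a message of $|\cJ|$ bits and sets the bits $V^i$ in order:
\begin{itemize}
\item on $\cF$, to a key bit, and on $\cJ$, to the sum modulo $2$ of a key bit and a message bit;
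\item on $\cL$, to the most likely value under $P_{V^i|V^{1:i-1}}$;
\item on $\cE$, by sampling from $P_{V^i|V^{1:i-1}}$.
\end{itemize}
The codeword is the inverse transform of $V^{1:bn}$. The decoder has the key and repeats these rules, except on $\cJ$, where it takes the most likely value under $P_{V^i|V^{1:i-1}Y^{1:n}}$.

\paragraph{Polarize $U$}
Given any law of the form $P_SQ_{U|S}$, apply Proposition~\ref{prop:pol} with $(A,W)=(U,S)$. The \emph{source code} takes $S^{1:n}$ and sets the bits $V^i$ in order:
\begin{itemize}
\item on $\cF$, to a key bit, and on $\cL$, to the most likely value under $P_{V^i|V^{1:i-1}}$;
\item on $\cJ$, to the most likely value under $P_{V^i|V^{1:i-1}S^{1:n}}$;
\item on $\cE$, by sampling from $P_{V^i|V^{1:i-1}S^{1:n}}$.
\end{itemize}
The quantized sequence $\widetilde U^{1:n}$ is the inverse transform of $V^{1:bn}$. The \emph{message} is $V[\cJ\cup\cE]$ and the \emph{returned string} is $V[\cF\cup\cJ]$. The key and the message determine $V^{1:bn}$ exactly.

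\begin{lem}\label{lem:codes}
Let $N^{1/5}\le n\le N$ with $N$ large. Each code uses at most $2bn$ key bits. Suppose that the key is uniform.
\begin{enumerate}
\item[(a)] For every message, the channel codeword is $O(N^{-3})$-close to i.i.d.\ $P_X$, and the decoding error probability is $O(N^{-3})$.
\item[(b)] If $S^{1:n}$ is i.i.d.\ $P_S$ and independent of the key, then $(S^{1:n},\widetilde U^{1:n})$ is $O(N^{-3})$-close to i.i.d.\ $P_SQ_{U|S}$, and the returned string is $O(N^{-3})$-close to uniform.
\end{enumerate}
\end{lem}

\paragraph{Block lengths}
For a conditional law $Q=Q_{U|SX}$, let $I(Q)$ be the value of $I(U;S|X)$ under $P_SP_XQ$. Put $Q_0:=P_{U|SX}$. Given $N'\in[N/2,N]$, a \emph{schedule with overhead $r$} consists of lengths $n_1,\dots,n_{k+1}=\Omega(N^{1/4})$ with sum at most $N'$, and conditional laws $Q_1,\dots,Q_k$, such that for $j\in[1,k]$
\begin{gather}
n_jI(Q_j)+r(n_j)\le n_{j+1}R_c,\label{eq:S1}\\
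I(Q_j)\ge R/2,\qquad n_{j+1}\le(1+\gamma)n_j.\label{eq:S2}
\end{gather}
Its \emph{defect} is
\[
D:=N'-\sum_{j=1}^kn_j+\Big\|\sum_{j=1}^kn_j(Q_j-Q_0)\Big\| .
\]
The norm is taken after the sum, so deviations in different blocks may cancel. Let $\sigma:=1/2$ if $R<R_c$. If $R=R_c$, let $\sigma:=3/5+\eta$ when $U$ is regular and $\sigma:=2/3+\eta$ otherwise.

\begin{lem}\label{lem:sched}
For $N$ large, uniformly in $N'$, there are explicit schedules as follows.
\begin{enumerate}
\item[(a)] With $r(n)=\sqrt n\,N^\eta$, we can have $D+\sum_j\sqrt{n_j}=O(N^\sigma)$ and $n_1\log N=o(N^\sigma)$.
\item[(b)] With $r(n)=c_0\log N$, for any fixed $c_0>0$, we can have $D=O(\sqrt N)$.
\end{enumerate}
\end{lem}

\paragraph{Encoding}
Let $n_0:=\lceil N^\sigma\rceil$ and $N':=N-n_0$, and take the schedule of Lemma~\ref{lem:sched}(a). Time is divided into consecutive blocks $0,\dots,k+1$ of lengths $n_0,\dots,n_{k+1}$. A subscript $j$ refers to block $j$. Node~1 sends a fixed letter whenever nothing else is specified.

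Block $0$ creates a key $K_1$ of $6bn_1$ bits by von Neumann's method \cite{vN}. Fix $s_0\in\mathcal S$, so that $0<P_S(s_0)<1$. For each key bit, Node~1 reads $O(\log N)$ new pairs of source symbols. It finds the first pair that contains $s_0$ exactly once and records the position of $s_0$ in it; if there is no such pair, it records $0$. Node~1 then repeats each key bit $O(\log N)$ times over the channel, using two inputs with different output laws. We choose the constants so that each bit is $N^{-4}$-close to uniform and has maximum-likelihood error probability at most $N^{-4}$. All this fits in block $0$, because $n_1\log N=o(n_0)$.

Choose integers $m_{j,x}$ with $|m_{j,x}-n_jP_X(x)|\le1$ and $\sum_xm_{j,x}=n_j$. In block $1$, Node~1 sends a fixed sequence $X_1$ in which each $x$ occurs $m_{1,x}$ times. At the end of block $j\in[1,k]$ it holds a key $K_j$ of $6bn_j$ bits, and proceeds as follows.
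\begin{enumerate}
\item By a fixed rule, change as few letters of $X_j$ as possible to obtain a sequence $\bar X_j$ in which each $x$ occurs $m_{j,x}$ times.
\item For each $x$, apply the source code for $P_SQ_j(\cdot|\cdot,x)$ to the $m_{j,x}$ source symbols at the positions where $\bar X_j$ equals $x$. These codes use disjoint segments of $K_j$. Let $K_j'$ be their union and $K_j''$ the rest of $K_j$. Let $\widetilde U_j$ be the quantized letters in their original positions, $M_j$ the concatenated messages, and $\Gamma_j$ the concatenated returned strings.
\item Encode $M_j$, padded with zeros, by the channel code of length $n_{j+1}$, using a prefix of $K_j''$ as key. Send the codeword $X_{j+1}$ in block $j+1$.
\item Let $K_{j+1}$ be the first $6bn_{j+1}$ bits of $(K_j'',\Gamma_j)$.
\end{enumerate}
The encoder is deterministic. It is strictly causal because $X_{j+1}$ depends only on the source up to the end of block $j$.

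\begin{oss}
These steps are feasible for $N$ large. We have $m_{j,x}\ge N^{1/5}$, so Lemma~\ref{lem:codes} applies.
\begin{itemize}
\item By \eqref{eq:J}, $M_j$ has at most $n_jI(Q_j)+O(\sqrt{n_j}N^{\eta/2})$ bits, and the channel code carries at least $n_{j+1}R_c-O(\sqrt{n_j}N^{\eta/2})$ bits. By \eqref{eq:S1}, the message fits.
\item $K_j''$ has at least $4bn_j\ge2bn_{j+1}$ bits, which suffices for step 3.
\item In each source code, the returned string is longer than the key by $|\cJ|-q|\cE|$ bits. By \eqref{eq:J} and \eqref{eq:S2}, $\Gamma_j$ is therefore longer than $K_j'$ by at least $n_jR/2-o(n_j)\ge6b\gamma n_j$ bits. This suffices for step 4.
\end{itemize}
\end{oss}

\paragraph{Decoding}
Node~2 knows $X_1$ and decodes $K_1$ from block $0$. For $j=1,\dots,k$, it decodes $M_j$ from $Y_{j+1}$ using $K_j''$. From $(X_j,K_j,M_j)$ it then computes $\widetilde U_j$, $X_{j+1}$ and $K_{j+1}$. It outputs $\varphi(\widetilde U_j^i,Y_j^i)$ in blocks $1,\dots,k$, and a fixed letter elsewhere.

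Each node performs $O(\sum_jn_j\log N)=O(N\log N)$ operations.

\section{Proof of Theorem \ref{th:polar}}\label{sec:proof}

We show in turn that the keys stay nearly uniform, that each block has nearly the intended type, and that the overall type is near the target.

\medskip\noindent\textbf{1. The keys.}
Let $\Sigma_j$ be the list of source subsequences used in step 2 of the encoder. Both $K_j$ and $X_j$ are functions of the source before block $j$. Given that past, $\Sigma_j$ is a fixed rearrangement of i.i.d.\ symbols. Hence $\Sigma_j$ is i.i.d.\ and independent of $K_j$. Moreover, $M_j$, $K_{j+1}$, $X_{j+1}$ and the quantized subsequences are fixed functions of $(K_j,\Sigma_j)$.

Suppose first that $K_j$ is exactly uniform. The source codes for different $x$ then have independent inputs, and $K_j''$ is uniform and independent of $(M_j,\Gamma_j)$. By Lemma~\ref{lem:codes}, the following hold up to $O(N^{-3})$ in variational distance or in probability:
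\begin{enumerate}
\item[(A)] $K_{j+1}$ is uniform;
\item[(B)] for each $x$, the source and quantized subsequences are i.i.d.\ $P_SQ_j(\cdot|\cdot,x)$;
\item[(C)] $X_{j+1}$ is i.i.d.\ $P_X$;
\item[(D)] $M_j$ is decoded correctly when the true key is used.
\end{enumerate}
If $K_j$ is only $\epsilon_j$-close to uniform, data processing adds at most $\epsilon_j$ to each error. We have $\epsilon_1=O(N^{-3})$, and (A) gives $\epsilon_{j+1}\le\epsilon_j+O(N^{-3})$. Since $k\le N$, statements (A)--(D) hold in every block with error $O(N^{-2})$. By a union bound and induction on $j$, Node~2 recovers all of $\widetilde U_1,\dots,\widetilde U_k$ with probability $1-O(1/N)$.

\medskip\noindent\textbf{2. One block.}
The array of counts of $m$ i.i.d.\ letters is at expected $\ell_1$ distance $O(\sqrt m)$ from its mean. By (C), the expected number of positions where $\bar X_j$ differs from $X_j$ is thus $O(\sqrt{n_j})$. By (B), the counts of $(S_j,\bar X_j,\widetilde U_j)$ are at expected distance $O(\sqrt{n_j})$ from $n_jP_SP_XQ_j$. The same therefore holds for the counts of $(S_j,X_j,\widetilde U_j)$.

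\medskip\noindent\textbf{3. All blocks.}
Let $\mathsf n$ be the array of counts of $(S,X,\widetilde U,Y)$ over blocks $1,\dots,k$, and let $\mathsf n'$ be its marginal on $(S,X,\widetilde U)$. When decoding succeeds, the counts of $(S,X,Y,\widehat S)$ over these blocks are the image of $\mathsf n$ under $\varphi$. Taking an image does not increase the $\ell_1$ norm, so the triangle inequality gives
\begin{equation}\label{eq:total}
N\Delta_N\le N-N'+D+\Big\|\mathsf n'-\sum_{j=1}^kn_jP_SP_XQ_j\Big\|+\|\mathsf n-\mathsf n'P_{Y|X}\| .
\end{equation}
By part 2, the first norm has mean $O(\sum_j\sqrt{n_j})$. Given the whole source, $X$ and $\widetilde U$ are fixed and the $Y^i$ are independent with laws $P_{Y|X}(\cdot|X^i)$. So the second norm has mean $O(\sqrt N)$. Lemma~\ref{lem:sched}(a) now gives $\E\Delta_N=O(N^{\sigma-1})$, which is the theorem.

It remains to prove the three auxiliary results.

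\begin{proof}[Proof of Lemma \ref{lem:codes}]
A key has at most $bn+q|\cE|\le2bn$ bits. Couple the bits produced by the code with bits drawn from their true law, maximally at each step, until they first differ. In (b), both processes use the same $S^{1:n}$. The probability that the first difference occurs at index $i$ is at most the mean, under the true law, of the variational distance between the two rules at $i$. There are three kinds of rule.
\begin{itemize}
\item A uniform bit replaces one of conditional entropy at least $1-\delta$. By Pinsker's and Jensen's inequalities, this costs at most $\sqrt\delta$.
\item The most likely value replaces a bit of conditional entropy at most $\delta$. This costs at most $\delta$, since $\min(p,1-p)$ is at most the binary entropy $h_2(p)$.
\item Sampling costs at most $2^{-q}$.
\end{itemize}
The total is at most $bnN^{-4}=O(N^{-3})$. This proves the two statements about i.i.d.\ laws.

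In (a), the decoder is correct unless some $V^i$ with $i\in\cJ$ differs from its most likely value given $(V^{1:i-1},Y^{1:n})$. This event depends only on $(V^{1:bn},Y^{1:n})$. Its probability is at most $bn\delta$ under the true law, and hence $O(N^{-3})$ under the code.

In (b), the true law satisfies $H(V[\cF\cup\cJ])\ge\sum_{i\in\cF\cup\cJ}h_i\ge|\cF\cup\cJ|-bn\delta$. By Pinsker's inequality, $V[\cF\cup\cJ]$ is $\sqrt{bn\delta}$-close to uniform under the true law, and hence $O(N^{-3})$-close under the code.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sched}]
Take $k$ even and put $d_j:=\min(j-1,k+1-j)$ for $j\in[1,k+1]$. In each case we choose weights $\omega_j$ that depend only on $d_j$, and set
\[
\lambda:=N'\Big/\sum_{j=1}^{k+1}\omega_j,\qquad n_j:=\lfloor\lambda\omega_j\rfloor .
\]
Then $n_{k+1}=n_1$ and $N'-\sum_{j\le k}n_j\le n_1+k+1$. In each case $n_j=\Omega(N^{1/4})$, so $r(n_j)/n_j\to0$ uniformly in $j$.

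\emph{Case 1: $R<R_c$.} Fix $\rho\in(1,1+\gamma)$ with $\rho R<R_c$. Take $\omega_j=\rho^{d_j}$, $k=2\lceil\frac34\log_\rho N\rceil$ and $Q_j=Q_0$. Then $\lambda=\Theta(N^{1/4})$ and $n_{j+1}/n_j=\rho^{\pm1}+o(1)$, which gives \eqref{eq:S1} and \eqref{eq:S2}. We have $n_1=O(N^{1/4})$ and $D=O(N^{1/4})$. Summing two geometric series gives $\sum_j\sqrt{n_j}=O(\sqrt N)$.

\emph{Case 2: $R=R_c$ and $U$ is regular.} At a positive entry, the derivative of $I(Q)$ with respect to $Q(u|s,x)$ is
\[
P_S(s)P_X(x)\log\frac{Q(u|s,x)}{Q(u|x)},
\]
where $Q(u|x):=\sum_sP_S(s)Q(u|s,x)$. By regularity, moving mass between two positive entries of some $Q_0(\cdot|s,x)$ changes $I$ at a nonzero rate. So there is a direction $\Psi$ such that $Q_0+\theta\Psi$ is a conditional law for small $\theta$ of either sign, and $I(Q_0+\theta\Psi)=R+\theta+O(\theta^2)$. Hence there are $\kappa_0,z_0>0$ with
\[
R/2\le I\big(Q_0+(z-\kappa_0z^2)\Psi\big)\le R+z\qquad\text{for }|z|\le z_0 .
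\]
Take $\omega_j=(a+d_j)^2$, where $a\ge1$ is a constant with $8/a\le\min\{\gamma,z_0/(2R)\}$. Take $k=\Theta(N^{1/5})$ in (a) and $k=\Theta(N^{1/4})$ in (b). Then $\lambda=\Theta(N/k^3)$, $n_j\ge\lambda\omega_j/2$ and $|n_{j+1}-n_j|\le4\lambda(a+d_j)$. Thus $t_j:=n_{j+1}/n_j-1$ satisfies
\[
|t_j|\le\frac8{a+d_j},\qquad n_jt_j^2\le64\lambda,\qquad\sum_{j=1}^kn_jt_j=n_{k+1}-n_1=0 .
\]
Put $z_j:=Rt_j-r(n_j)/n_j$ and $Q_j:=Q_0+(z_j-\kappa_0z_j^2)\Psi$. Then $|z_j|\le z_0$ and $n_j(R+z_j)+r(n_j)=n_{j+1}R$, so \eqref{eq:S1} and \eqref{eq:S2} hold. The terms linear in $t_j$ cancel in $\sum_jn_j(z_j-\kappa_0z_j^2)$, and we obtain
\[
D=O\Big(k\lambda+\sum_jr(n_j)\Big)=O\Big(\frac N{k^2}+\sum_jr(n_j)\Big).
\]
In (a), $\sum_j\sqrt{n_j}\le\sqrt{(k+1)N}=O(N^{3/5})$, so $D=O(N^{3/5+\eta})$; also $n_1=O(N^{2/5})$. In (b), $D=O(\sqrt N)$.

\emph{Case 3: $R=R_c$ and $U$ is not regular.} Let $p_0$ be the mass that $P_SP_{XU}$ gives to the triples with $Q_0(u|s,x)=0$. If $p_0$ were zero, each ratio $Q_0(u|s,x)/P_{U|X}(u|x)$ would be constant on the support of $P_{U|X}(\cdot|x)$. It would then equal $1$, contradicting $R>0$. So $p_0>0$.

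The mixture $Q^{(\theta)}:=(1-\theta)Q_0+\theta P_{U|X}$ leaves $P_{U|X}$ unchanged. In the sum defining $I(Q^{(\theta)})$, the triples with $Q_0>0$ contribute $R+O(\theta)$, and the others contribute exactly $p_0\theta\log\theta$. For $N$ large and $0<\theta\le N^{-1/5}$, it follows that
\[
R/2\le I(Q^{(\theta)})\le R-\tfrac1{10}p_0\,\theta\log N .
\]
Take $\omega_j=1$, so that all blocks have the same length $n$, and take $Q_j=Q^{(\theta)}$ with $\theta=10\,r(n)/(p_0\,n\log N)$. In (a), choose $k=\Theta(N^{1/3})$, so that $\theta=O(N^{-1/3+\eta})$. In (b), choose $k=\Theta(N^{1/2})$, so that $\theta=O(N^{-1/2})$. In both cases $\theta\le N^{-1/5}$, so \eqref{eq:S1} and \eqref{eq:S2} hold, and $D=O(n+k+N\theta)$. This is $O(N^{2/3+\eta})$ in (a) and $O(\sqrt N)$ in (b). In (a), both $n_1$ and $\sum_j\sqrt{n_j}$ are $O(N^{2/3})$.
\end{proof}

For Proposition~\ref{prop:pol}, put $\alpha:=\eta/30$ and $\psi(h):=\min(h,1-h)^\alpha$. A \emph{binary source} is a pair $(B,W)$ with $B$ binary, and its entropy is $H(B|W)$. Given $\ell$ independent copies and an invertible binary $\ell\times\ell$ matrix $G$, put $V^{1:\ell}:=B^{1:\ell}G$. The $i$-th \emph{child} of the source is $(V^i,(V^{1:i-1},W^{1:\ell}))$.

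\begin{lem}\label{lem:kernel}
There is an $\ell$, depending only on $\alpha$, with the following property. For any two binary sources there is a single $G$ such that, for each of them, its entropy $h$ and the entropies $h_1,\dots,h_\ell$ of its children satisfy
\begin{equation}\label{eq:contract}
\sum_{i=1}^\ell\psi(h_i)\le\ell^{1/2+6\alpha}\psi(h).
\end{equation}
\end{lem}

\begin{proof}
Let $\ell$ be large, $w:=\lceil\ell^{1/2+\alpha}\rceil$ and $d:=\lceil1/\alpha\rceil+5$. Draw $G$ uniformly among invertible matrices, and let $\mathcal K_m:=\{c\in\mathbb F_2^\ell:(cG)^{1:m}=0\}$. A fixed nonzero vector lies in $\mathcal K_m$ with probability at most $2^{-m}$. It lies in the span of the first $\ell-w$ columns of $G$ with probability at most $2^{-w}$. Call $G$ \emph{spread} if neither $\mathcal K_w$ nor that span contains a nonzero vector of weight less than $d$. This fails with probability at most $2\ell^d2^{-w}=o(1)$.

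Consider one source. Write $\mathbf B=B^{1:\ell}$ and let $\pi$ be the conditional law of $\mathbf B$ given $W^{1:\ell}$. By the chain rule, $\sum_ih_i=\ell h$ and
\begin{equation}\label{eq:tails}
\sum_{i>m}h_i=\E\log\sum_{c\in\mathcal K_m}\frac{\pi(\mathbf B+c)}{\pi(\mathbf B)},\qquad
\sum_{i\le m}(1-h_i)=\E\log\Big(2^m\sum_{c\in\mathcal K_m}\pi(\mathbf B+c)\Big).
\end{equation}
Let $p:=\PP\{B=1|W\}$. We distinguish three ranges of $h$.

\emph{Suppose $h\le\ell^{-4}$ and $G$ is spread.} The parameter $Z:=2\E\sqrt{p(1-p)}$ satisfies $Z^2\le h$, so $\ell Z\le1/\ell$. Also $\E\sqrt{\pi(\mathbf B+c)/\pi(\mathbf B)}=Z^{|c|}$, where $|c|$ is the weight of $c$. Applying $\sum x_c\le(\sum\sqrt{x_c})^2$ and Jensen's inequality in \eqref{eq:tails} gives
\[
\sum_{i>w}h_i\le2\log\sum_{c\in\mathcal K_w}Z^{|c|}\le6(\ell Z)^d\le6\ell^{4-d}h\le\ell^{-1/\alpha}h .
\]
The other $w$ children have $h_i\le\ell h$. Hence $\sum_i\psi(h_i)\le(w\ell^\alpha+1)\psi(h)$, which implies \eqref{eq:contract}.

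\emph{Suppose $1-h\le\ell^{-4}$ and $G$ is spread.} By Pinsker's inequality, $\zeta:=\E(1-2p)^2\le2(1-h)$. Jensen's inequality in \eqref{eq:tails}, followed by Parseval's identity, gives
\[
\sum_{i\le\ell-w}(1-h_i)\le\log\sum_c\zeta^{|c|}\le3(\ell\zeta)^d\le\ell^{-1/\alpha}(1-h),
\]
where $c$ runs over the span of the first $\ell-w$ columns. The other $w$ children have $1-h_i\le\ell(1-h)$, and \eqref{eq:contract} follows as before.

\emph{Otherwise, $\psi(h)\ge\ell^{-4\alpha}$.} The variable $\Lambda:=-\log\pi(\mathbf B)$ has mean $\ell h$. It is a sum of $\ell$ independent terms, each satisfying \eqref{eq:mgf} with $\kappa=2$. The average over $G$ of $\sum_{c\in\mathcal K_m}\pi(\mathbf B+c)$ is at most $2^{-\Lambda}+2^{-m}$. By Jensen's inequality, the averages over $G$ of the two quantities in \eqref{eq:tails} are therefore at most
\[
\E\log(1+2^{\Lambda-m})\qquad\text{and}\qquad\E\log(1+2^{m-\Lambda}).
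\]
Use $\log(1+2^y)\le2^{ty}/(t\ln2)$ and \eqref{eq:mgf} with $t=\ell^{-1/2}$. The first bound for $m\ge\ell h+w$, and the second for $m\le\ell h-w$, are then $O(\sqrt\ell\,2^{-\ell^\alpha})\le\ell^{-1/\alpha}$. By concavity, $\psi(h_i)$ has average at most $1/\ell$ for all but $2w+1$ indices $i$. So $\sum_i\psi(h_i)$ has average at most $2w+2$. By Markov's inequality it is at most $6w+6\le\ell^{1/2+2\alpha}$ with probability at least $2/3$, and then \eqref{eq:contract} holds.

For two sources, the total probability of failure is at most $2/3+o(1)<1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pol}]
Treat the $b$ bits of $A$ as successive layers. Each layer defines two binary sources. The \emph{coarse} one has the earlier bits of $A$ as side information, and the \emph{fine} one has these bits together with $W$. Using the expansion of $n$ in base $\ell$, divide the $n$ positions into pieces of lengths $\ell^t$, with fewer than $\ell$ pieces of each length.

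On a piece of length $\ell^t$ we use the usual polar recursion. Split the bits into groups of $\ell$ and multiply each group by a matrix $G$. The $i$-th outputs of the groups are independent copies of the $i$-th child, and they are transformed recursively, for $i=1,\dots,\ell$. Each node of this tree has its own matrix. List all outputs by layer, then by piece, then in lexicographic order. The entropies $h_i$ and $h_i'$ in the statement are then those of the coarse and fine sources at the leaves. Successive cancellation sums over $2^\ell=O(1)$ words in each group, so it costs $O(1)$ per bit and per level. The same holds for the inverse map.

To choose the matrices, put $\epsilon:=N^{-11-1/\alpha}$ and $\nu:=\lceil4/\epsilon^2\rceil$. To \emph{quantize} a source is to replace $W$ by $\lfloor\nu\,\PP\{B=1|W\}\rfloor$. This raises its entropy by at most $h_2(1/\nu)\le\epsilon$, because $|h_2(p)-h_2(p')|\le h_2(|p-p'|)$. Start from the two sources at the root. At each node, find by exhaustive search a matrix satisfying \eqref{eq:contract} for the two current sources. Then quantize their children and continue. All alphabets have size $N^{O(1)}$, so the construction takes $N^{O(1)}$ operations.

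Consider either the coarse or the fine tree, and let $\tilde h$ denote the computed entropies. The side information of a computed source is a function of that of the true source, so $\tilde h$ is at least the true entropy. By the chain rule, the excesses at depth $t$ sum to at most $t\ell^t\epsilon\le\delta/2$.

Let $\Pi_t$ be the sum of $\psi(\tilde h)$ over the nodes at depth $t$. Since $|\psi(h)-\psi(h')|\le|h-h'|^\alpha$ and $\ell^t\epsilon^\alpha\le1$, inequality \eqref{eq:contract} gives $\Pi_t\le\ell^{1/2+6\alpha}\Pi_{t-1}+1$. Hence $\Pi_t\le2\ell^{t(1/2+6\alpha)}$. Call a leaf \emph{low} if $\tilde h\le\delta/2$ and \emph{high} if $\tilde h\ge1-\delta/2$. The number of leaves that are neither is at most $(2/\delta)^\alpha\Pi_t=O(\ell^{t/2}N^{14\alpha})$.

Put an index in $\cF$ if its fine leaf is high, in $\cL$ if its coarse leaf is low, and in $\cJ$ if its coarse leaf is high and its fine leaf is low. These sets have the stated entropy bounds, and they are disjoint because $h_i\ge h_i'$. Every other index has a leaf that is neither low nor high. Summing over pieces and layers gives $|\cE|=O(\sqrt n\,N^{14\alpha})\le\sqrt n\,N^{\eta/2}$.
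\end{proof}

\section{Proof of Theorem \ref{th:opt}}\label{sec:opt}

For (i), it suffices to obtain $\PP\{\Delta_N>c_2\varepsilon\}=O(e^{-cN\varepsilon^2})$ for $N$ large and $N^{-1/2}\le\varepsilon\le1/4$, with some constant $c_2\ge1$. We then rescale $\varepsilon$ and enlarge $c'$ to cover bounded values of $N\varepsilon^2$. The value of $c>0$ may change from line to line.

Let $N':=N-\lceil\varepsilon N\rceil$ and take the schedule of Lemma~\ref{lem:sched}(b) with $r=2c_1\log N$, where $c_1$ is chosen below. There is no block $0$. Block $k+1$ is extended to time $N$, so it gains at least $\varepsilon N$ symbols.

\paragraph{Descriptions}
Let $\tau$ be a joint type on $\mathcal S\times\mathcal X\times\mathcal U$ with denominator $n_j$, let $I_\tau$ be the value of $I(U;S|X)$ under $\tau$, and let $\mathbf x$ have type $\tau_X$. Draw $\mathbf u$ uniformly subject to $(\mathbf x,\mathbf u)$ having type $\tau_{XU}$. For any $\mathbf s$ such that $(\mathbf s,\mathbf x)$ has type $\tau_{SX}$, the standard bounds on type classes \cite[Ch.~2]{CK} show that $(\mathbf s,\mathbf x,\mathbf u)$ has type $\tau$ with probability at least
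\[
\pi_\tau:=(n_j+1)^{-|\mathcal S||\mathcal X||\mathcal U|}\,2^{-n_jI_\tau}.
\]
By a union bound, some list of $\lceil(n_j\ln|\mathcal S|+1)/\pi_\tau\rceil$ sequences $\mathbf u$ contains such a partner for every such $\mathbf s$. Fix a list for each $(\tau,\mathbf x)$.

A \emph{description} for block $j$ is a pair $m=(\tau,\text{position in the list})$, and we put $L_j(m):=n_jI_\tau+c_1\log N$. Choose $c_1$, depending only on the alphabets, so that there are at most $N^{c_1}$ types and
\begin{equation}\label{eq:kraft}
\sum_m2^{-L_j(m)}\le1 .
\end{equation}

\paragraph{Encoding}
For each $j\in[1,k+1]$ and each sequence of descriptions $m_{1:j-1}$, draw an independent word $\mathbf x_j(m_{1:j-1})$ with i.i.d.\ $P_X$ letters and the length of block $j$. Node~1 sends $X_j=\mathbf x_j(M_{1:j-1})$. At the end of block $j\le k$, it draws $U'^i\sim Q_j(\cdot|S^i,X^i)$ independently for each time $i$ in the block. Let $\tau_j$ be the joint type of $(S_j,X_j,U_j')$. Node~1 picks the first $\widetilde U_j$ in the list for $(\tau_j,X_j)$ such that $(S_j,X_j,\widetilde U_j)$ has type $\tau_j$, and lets $M_j$ be its description.

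The words for block $j$ are independent of everything that precedes that block. So the triples $(S^i,X^i,U'^i)$ are independent, with law $P_SP_XQ_j$ in block $j$, and the pairs $(X^i,Y^i)$ are i.i.d.

\paragraph{Decoding}
Let $\imath(x;y):=\log(P_{Y|X}(y|x)/P_Y(y))$, extended additively to words, and let $\mu:=\varepsilon NR_c/2$. Node~2 \emph{accepts} $m_{1:k}$ if, for every $j\in[1,k]$,
\begin{equation}\label{eq:test}
\sum_{l=j}^k\Big[\imath\big(\mathbf x_{l+1}(m_{1:l});Y_{l+1}\big)-L_l(m_l)\Big]\ge\mu .
\end{equation}
If exactly one sequence is accepted, Node~2 computes the corresponding words $X_j$ and $\widetilde U_j$, and outputs $\varphi(\widetilde U_j^i,Y_j^i)$ in blocks $1,\dots,k$. At all other times, and in all other cases, it outputs a fixed letter.

\medskip\noindent\textbf{1. Wrong sequences are rejected.}
Condition on the source, the variables $U'^i$, the transmitted words and the channel outputs. These determine $M_{1:k}$, and the words not transmitted remain independent with i.i.d.\ letters. Suppose $m_{1:k}$ first differs from $M_{1:k}$ at index $j$. Then none of the words in the $j$-th inequality \eqref{eq:test} was transmitted, so each factor $2^{\imath}$ has conditional mean $1$. By Markov's inequality, $m_{1:k}$ is accepted with probability at most $2^{-\mu-\sum_{l\ge j}L_l(m_l)}$. By \eqref{eq:kraft}, some wrong sequence is accepted with probability at most $k2^{-\mu}$.

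\medskip\noindent\textbf{2. The true sequence is accepted.}
For a time $i$ in block $l$, put
\[
\xi^i:=\log\frac{Q_l(U'^i|S^i,X^i)}{Q_l(U'^i|X^i)},\qquad\Xi_l:=n_l\,\mathbb D(\tau_l\|P_SP_XQ_l).
\]
Then $\E\xi^i=I(Q_l)$. Writing $\tau=\tau_l$ and summing over block $l$,
\[
\sum_i\xi^i=n_l\big[I_\tau+\mathbb D(\tau_{U|X}\|Q_{l,U|X}\,|\,\tau_X)-\mathbb D(\tau_{U|SX}\|Q_l\,|\,\tau_{SX})\big]\ge n_lI_\tau-\Xi_l .
\]
The $\Xi_l$ are independent. Since $\PP\{\tau_l=\tau\}\le2^{-n_l\mathbb D(\tau\|P_SP_XQ_l)}$, we have $\E2^{\Xi_l}\le N^{c_1}$. Hence, except with probability $k2^{-\mu/3}$,
\[
\sum_{l=j}^k\Xi_l\le(k-j+1)c_1\log N+\mu/3\qquad\text{for all }j .
\]

Next, $2^{\xi^i}\le1/\min_sP_S(s)$ and $\E2^{-\xi^i}\le1$. So \eqref{eq:mgf} holds for $\xi^i$ with a constant that does not depend on $Q_l$. It also holds for $\imath(X^i;Y^i)$. Apply Doob's maximal inequality in reverse time, with $|t|$ a small multiple of $\varepsilon$. Except with probability $O(e^{-cN\varepsilon^2})$, every suffix sum of either sequence is within $\mu/3$ of its mean.

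The extension of the last block adds at least $2\mu$ to the mean of each sum of the $\imath$ terms in \eqref{eq:test}. Outside the exceptional events, the left side of \eqref{eq:test} for $M_{1:k}$ is therefore at least
\[
\sum_{l=j}^k\big[n_{l+1}R_c-n_lI(Q_l)-2c_1\log N\big]+2\mu-3\cdot\frac\mu3\ \ge\ \mu,
\]
by \eqref{eq:S1}. Since $k\le N$ and $\mu\ge\sqrt NR_c/2$, we have $k2^{-\mu/3}\le2^{-\mu/4}\le e^{-cN\varepsilon^2}$ for $N$ large. Decoding thus fails with probability $O(e^{-cN\varepsilon^2})$.

\medskip\noindent\textbf{3. The type.}
When decoding succeeds, \eqref{eq:total} holds. The array $\mathsf n'$ is also the array of counts of the independent triples $(S^i,X^i,U'^i)$. Given the codebook, the source and the $U'^i$, the channel outputs are independent with laws $P_{Y|X}(\cdot|X^i)$. By Hoeffding's inequality, both norms in \eqref{eq:total} are at most $\varepsilon N$, except with probability $O(e^{-cN\varepsilon^2})$. Also $N-N'+D=O(\varepsilon N)$, because $D=O(\sqrt N)$ and $\varepsilon\ge N^{-1/2}$.

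This proves the required bound on average over the codebook and over the uniform variables used to draw the $U'^i$. These are independent of the source and of the channel noise. Fixing a value that does at least as well as the average gives a deterministic code, and proves (i).

\medskip\noindent\textbf{4. The lower bound.}
Choose $s_0$ with $0<p:=P_S(s_0)\le1/2$. Let $\mathcal A$ be the event that the frequency of $s_0$ in $S^{1:N}$ exceeds $p+\varepsilon$. For any code, $\mathcal A$ implies $\Delta_N>\varepsilon$. If $N<16$, then $\PP(\mathcal A)\ge p^{16}$. Otherwise put $p':=p+\varepsilon+N^{-1/2}\le1$. If $s_0$ had probability $p'$, Chebyshev's inequality would give $\mathcal A$ probability at least $3/4$. By data processing,
\[
\frac34\log\frac1{\PP(\mathcal A)}-1\le N\,\mathbb D\big(\mathrm{Ber}(p')\|\mathrm{Ber}(p)\big)\le\frac{N(p'-p)^2}{p(1-p)\ln2}=O(N\varepsilon^2+1).
\]
This proves (ii). \qed

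\begin{thebibliography}{99}\small
\bibitem{CPC} P.~Cuff, H.~Permuter and T.~Cover, ``Coordination capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, 2010.
\bibitem{CS} P.~Cuff and C.~Schieler, ``Hybrid codes needed for coordination over the point-to-point channel,'' in \emph{Proc. Allerton Conf.}, 2011.
\bibitem{GHN} O.~Gossner, P.~Hern\'andez and A.~Neyman, ``Optimal use of communication resources,'' \emph{Econometrica}, vol.~74, no.~6, 2006.
\bibitem{CKM} C.~Choudhuri, Y.-H.~Kim and U.~Mitra, ``Capacity-distortion trade-off in channels with state,'' in \emph{Proc. Allerton Conf.}, 2010.
\bibitem{CLLB} G.~Cervia, L.~Luzzi, M.~Le Treust and M.~R.~Bloch, ``Polar codes for empirical coordination over noisy channels with strictly causal encoding,'' in \emph{Colloque GRETSI}, 2017; arXiv:1802.09795.
\bibitem{CLBL} G.~Cervia, L.~Luzzi, M.~R.~Bloch and M.~Le Treust, ``Polar coding for empirical coordination of signals and actions over noisy channels,'' in \emph{Proc. IEEE ITW}, 2016; arXiv:1609.06432.
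\bibitem{CBK} R.~A.~Chou, M.~R.~Bloch and J.~Kliewer, ``Empirical and strong coordination via soft covering with polar codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018; arXiv:1608.08474.
\bibitem{CLLB2} G.~Cervia, L.~Luzzi, M.~Le Treust and M.~R.~Bloch, ``Strong coordination over noisy channels with strictly causal encoding,'' arXiv:1809.10934, 2018.
\bibitem{MCL1} O.~Massicot, G.~Cervia and M.~Le Treust, ``Empirical coordination in the finite blocklength regime: an achievability result,'' arXiv:2605.11810, 2026.
\bibitem{MCL2} O.~Massicot, G.~Cervia and M.~Le Treust, ``Full characterization of empirical coordination in the finite-blocklength regime,'' arXiv:2612.30826, 2026.
\bibitem{Ari} E.~Ar{\i}kan, ``Source polarization,'' in \emph{Proc. IEEE ISIT}, 2010.
\bibitem{KU} S.~B.~Korada and R.~Urbanke, ``Polar codes are optimal for lossy source coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
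\bibitem{HY} J.~Honda and H.~Yamamoto, ``Polar coding without alphabet extension for asymmetric models,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{CB} R.~A.~Chou and M.~R.~Bloch, ``Using deterministic decisions for low-entropy bits in the encoding and decoding of polar codes,'' in \emph{Proc. Allerton Conf.}, 2015.
\bibitem{GRY} V.~Guruswami, A.~Riazanov and M.~Ye, ``Ar{\i}kan meets Shannon: polar codes with near-optimal convergence to channel capacity,'' in \emph{Proc. ACM STOC}, 2020.
\bibitem{WD} H.-P.~Wang and I.~Duursma, ``Polar codes' simplicity, random codes' durability,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021; arXiv:1912.08995.
\bibitem{TV} I.~Tal and A.~Vardy, ``How to construct polar codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{LTK} S.-H.~Lee, V.~Y.~F.~Tan and A.~Khisti, ``Streaming data transmission in the moderate deviations and central limit regimes,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
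\bibitem{KV} V.~Kostina and S.~Verd\'u, ``Lossy joint source-channel coding in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{vN} J.~von Neumann, ``Various techniques used in connection with random digits,'' \emph{Nat. Bur. Standards Appl. Math. Ser.}, vol.~12, 1951.
\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed., Cambridge Univ. Press, 2011.
\end{thebibliography}

\end{document}
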